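# Graphon Filters on Laplacians and Sparse Graphs: Sharp Worst-Case Convergence Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph filters are known to converge to graphon filters when the graphs are dense and the shift operator is the adjacency matrix. We study the shifts $A+\kappa D$, which include the adjacency matrix and, up to sign, the Laplacian, on graphs of any density that converge in cut norm to an integrable graphon. Bounded continuous filters converge without any condition on the degrees if and only if $|\kappa|\ge1$. For $|\kappa|<1$, bounded normalized degrees suffice. Under these conditions we find, up to constants, the worst-case $L_2$ error at cut distance $\epsilon$ for bounded signals and compactly supported filters of every Hölder–Zygmund smoothness. For Lipschitz filters it is $\epsilon^{1/3}$ on dense graphs when $\kappa\neq0$, $\epsilon^{1/4}$ on sparse graphs with a bounded limit, and $1/\log(1/\epsilon)$ when the limit may be unbounded. On dense graphs with $\kappa\ne0$ we also determine the rate of each continuous filter supported strictly between $0$ and $\kappa$. All lower bounds hold for unweighted graphs.**

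***Index Terms*—graphons, graph filters, graph Laplacian, sparse graphs, cut norm, transferability**

## I. Introduction

A filter designed on a graphon is useful to the extent that it behaves similarly on nearby graphs. Ruiz, Chamon and Ribeiro gave such a guarantee in [1, Theorem 2]: if dense graph signals converge to a signal on a non-derogatory graphon, so do the outputs of a Lipschitz filter of the adjacency matrix. The non-derogatory assumption was removed in [2]. Maskey, Levie and Kutyniok [3] covered all continuous filters and, for filters with Lipschitz derivative, bounded the error by the operator-norm distance between the shifts. For dense adjacency matrices at cut distance $\epsilon$, that distance is $O(\epsilon^{1/2})$ [4]. The estimates of Aleksandrov and Peller [5] then give an error $O(\epsilon^{1/2}\log(1/\epsilon))$ for Lipschitz filters and $O(\epsilon^{1/2})$ for filters of any higher smoothness.

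These bounds rest on operator-norm convergence, which fails in two common situations. One is a shift that involves the degrees, such as the Laplacian: changing the edges of a vanishing fraction of the nodes can move it by a constant. The other is a sparse graph, where few nodes can have a similar effect even on the rescaled adjacency matrix. Rates are available for graphs sampled from a model, under regularity or bandlimiting assumptions [6]–[8], and Laplacian spectra of sampled graphs are studied in [9]. For arbitrary convergent sequences, the closest result we know is that of Zhang, Scott and Du [10, Theorem 3.3], which extends work of Medvedev [11]. It gives the rate $\epsilon^{1/2}$ for the heat filter, assuming bounded signals and bounded normalized degrees.

We treat both situations, for general filters of the shift $A+\kappa D$. Theorem 1 extends the convergence theorem of [1] to all these shifts, to sparse graphs and to integrable graphons. It needs a degree bound only when $|\kappa|<1$. Our main result, Theorem 2, gives matching upper and lower bounds on the worst-case error for bounded signals and compactly supported filters of any given smoothness. For Lipschitz filters, a nonzero degree term lowers the exponent on dense graphs from $1/2$ to $1/3$. Allowing sparse graphs lowers it to $1/4$, and allowing an unbounded limit leaves only a logarithmic rate. Theorem 3 finds the dense rate of each individual continuous filter supported strictly between $0$ and $\kappa$. Such a filter attains the rate $\epsilon^{1/2}$ exactly when it has a $1/2$-Hölder derivative.

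The slower rates come from a resonance. A small set of nodes whose degrees match a frequency of the signal can absorb much of its energy, and the output then becomes sensitive to the edges of that set. Section V exhibits this effect in explicit examples. The Appendix shows that nothing worse can occur.

## II. Preliminary definitions

### A. Dense and sparse graph limits

A *graphon* is a symmetric integrable function $W:[0,1]^2\to[0,\infty)$. Its degree function is $d_W(u)=\int W(u,v)\,dv$. The cut norm of a real kernel $K$ is $\|K\|_\square=\sup_{X,Y}|\int_{X\times Y}K|$. Splitting bounded complex functions $f,g$ into four nonnegative parts each gives

$$\Big|\iint K(u,v)f(u)g(v)\,du\,dv\Big|\le16\|K\|_\square\|f\|_\infty\|g\|_\infty .\tag{1}$$

Let $G$ be an undirected graph on $n$ nodes with nonnegative adjacency matrix $A$ and degree matrix $D$. As in sparse graph limit theory [12], $G$ comes with a scale $\rho>0$. Dense graphs have $\rho=1$, and for sparse graphs $\rho$ is typically the edge density. Let $I_1,\dots,I_n$ be the regular partition of $[0,1]$. The graph induces the graphon $W_G=A_{ij}/\rho$ on $I_i\times I_j$, and a signal $x\in\mathbb R^n$ induces the function $\phi_x=x_i$ on $I_i$.

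**Definition 1** (Convergent graph signals)**.** The sequence $(G_n,x_n)$ converges to $(W,\phi)$, $\phi\in L_2$, if, after relabeling each graph together with its signal, $\|W_{G_n}-W\|_\square\to0$ and $\|\phi_{x_n}-\phi\|_2\to0$.

For dense graphs this is the notion used in [1], in the form made precise in [2, Lemma 1 and Definition 2].

### B. Shift operators and filter classes

Fix $\kappa\in\mathbb R$. The graph shift operator is

$$S=\frac{A+\kappa D}{n\rho},$$

and a filter $h:\mathbb R\to\mathbb R$ maps $x$ to $y=h(S)x$. The choice $\kappa=0$ gives the adjacency matrix, $\kappa=-1$ the negative of the Laplacian, and $\kappa=1$ the signless Laplacian.

We measure the regularity of a continuous, compactly supported $h$ in two ways. Its second modulus of smoothness is

$$\omega(h,t)=\sup_{\lambda,\ 0<t'\le t}|\Delta_{t'}^2h(\lambda)|,\qquad \Delta_t^2h(\lambda)=h(\lambda+t)-2h(\lambda)+h(\lambda-t).$$

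Next, fix an even smooth function $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Let $h_0+\dots+h_j$ be the function with Fourier transform $\chi(2^{-j}r)\hat h(r)$. Each $h_j$ is a real Schwartz function with spectrum in $[-2^j,2^j]$. The Hölder–Zygmund norm of order $s>0$ is

$$\|h\|_{(s)}=\sup_{j\ge0}2^{js}\|h_j\|_\infty .$$

We use the following standard facts [13], [14].

- For noninteger $s$, this norm is equivalent to the Hölder norm. For integer $s$, it is dominated by the $C^s$ norm. For $s<2$, it is equivalent to $\|h\|_\infty+\sup_t t^{-s}\omega(h,t)$. In particular, Lipschitz filters have order $1$.
- Multiplication by a smooth cutoff, and smooth changes of variable near the support of the cutoff, are bounded operations in this norm.
- For $a>0$ and $j\ge0$,

$$\omega(h,at)\le(1+a)^2\omega(h,t),\qquad \|h-(h_0+\dots+h_j)\|_\infty\le C\omega(h,2^{-j}).\tag{2}$$

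Fix $\Lambda\ge2+|\kappa|$, and let $\mathcal F_s$ be the set of filters supported in $[-\Lambda,\Lambda]$ with $\|h\|_{(s)}\le1$. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $\kappa,\Lambda,s$ and the degree bound $\Gamma$ below, unless stated otherwise.

## III. Graphon shifts and graphon filters

Write $T_Wf(u)=\int W(u,v)f(v)\,dv$. When $d_W$ is bounded, the graphon shift operator is the bounded self-adjoint operator

$$S_W=T_W+\kappa d_W,$$

where $d_W$ acts by multiplication. For $\kappa\ne0$ it can have continuous spectrum.

When $|\kappa|\ge1$, no degree bound is needed to define it. Put $\sigma=\operatorname{sign}\kappa$ and

$$Q_W(f,f)=\frac12\iint W(u,v)|f(u)+\sigma f(v)|^2\,du\,dv+(|\kappa|-1)\int d_W|f|^2 .$$

On the domain where it is finite, this nonnegative form is closed by Fatou's lemma. The domain contains $L_\infty$, and $Q_W(f,g)=\sigma\int(T_Wf+\kappa d_Wf)\bar g$ for bounded $f,g$. We let $\sigma S_W$ be the associated self-adjoint operator. The two definitions agree when both apply.

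**Definition 2** (Admissible graphons and their filters)**.** Fix $\Gamma\ge2$. A graphon $W$ is *admissible* if $|\kappa|\ge1$ or $\|d_W\|_\infty\le\Gamma$. For bounded Borel $h$, the graphon filter maps $\phi$ to $\gamma=h(S_W)\phi$.

Thus every graphon is admissible for the Laplacian, and graphons bounded by $1$ are admissible for every $\kappa$. Since $S_{W_G}\phi_x=\phi_{Sx}$, we have $h(S_{W_G})\phi_x=\phi_{h(S)x}$, so graph filters are special graphon filters.

To treat all $\kappa$ at once, we write $h(S_W)=g(B_W)$, where

$$\begin{aligned}
B_W&=S_W/(2\Gamma),& g(\beta)&=h(2\Gamma\beta)&&\text{if }|\kappa|<1,\\
B_W&=(I+\sigma S_W)^{-1},& g(\beta)&=\chi(\beta/2)\,h\big(\sigma(\beta^{-1}-1)\big)&&\text{if }|\kappa|\ge1.
\end{aligned}\tag{3}$$

In the second line, $g(\beta)=0$ for $\beta\le0$.

**Lemma 1.** Let $W,U$ be admissible with $\|W-U\|_\square\le\epsilon$, and let $\|f\|_\infty\le1$.

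1. $B_W$ is self-adjoint and is a contraction of both $L_2$ and $L_\infty$.
2. $\|(B_U-B_W)f\|_2\le C\epsilon^{1/2}$.
3. $\|e^{irB_W}f\|_\infty\le e^{|r|}$ for real $r$. If $W\le1$, then $\|e^{irB_W}f\|_\infty\le1+|r|$.

*Proof.* For $|\kappa|<1$, part 1 follows from the degree bound and the Schur test. For $|\kappa|\ge1$, only the $L_\infty$ bound needs proof, and we use the usual truncation argument for Dirichlet forms [15]. The function $B_Wf$ is the unique minimizer of $Q_W(w,w)+\|w-f\|_2^2$. Projection onto the unit disc is odd, $1$-Lipschitz and fixes the values of $f$, so applying it to $w$ increases neither term. Hence $|B_Wf|\le1$.

For part 2, we claim that

$$|\langle(B_U-B_W)f,\psi\rangle|\le C\epsilon\|\psi\|_\infty .$$

For $|\kappa|<1$ this follows from (1). For $|\kappa|\ge1$, the functions $f_1=B_Wf$ and $\psi_1=B_U\psi$ are bounded, so they lie in both form domains. Therefore

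$$\langle(B_U-B_W)f,\psi\rangle=\langle f,\psi_1\rangle-\langle f_1,\psi\rangle=Q_W(f_1,\psi_1)-Q_U(f_1,\psi_1),$$

and (1) applies again. Now take $\psi=(B_U-B_W)f$, which is bounded by $2$.

The first bound in part 3 follows from the exponential series. If $W\le1$, then $\|T_Ww\|_\infty\le\|w\|_2$. Consequently $B_W=M+K$, where $M$ is multiplication by a bounded real function and $\|Kw\|_\infty\le\|w\|_2$. This is clear for $|\kappa|<1$. For $|\kappa|\ge1$, take $M=(1+|\kappa|d_W)^{-1}$ and $K=-\sigma MT_WB_W$. In Duhamel's formula

$$e^{irB_W}f=e^{irM}f+i\int_0^re^{i(r-r')M}Ke^{ir'B_W}f\,dr',$$

the first term and the integrand both have $L_\infty$ norm at most $1$. $\square$

## IV. Convergence of graph filter responses

We begin with convergence itself and then turn to rates.

**Theorem 1** (Convergence of filter responses)**.** Let $(G_n,x_n)$ converge to $(W,\phi)$, with $W$ and all $W_{G_n}$ admissible. Let $h$ be a bounded Borel function whose discontinuities form a null set for the spectral measure of $\phi$ under $S_W$. Then $(G_n,h(S_n)x_n)$ converges to $(W,h(S_W)\phi)$, with the same labeling.

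For every $|\kappa|<1$, the degree bound in Definition 2 cannot be dropped, even if $W\le1$, the graphs are unweighted, the signals are bounded and $h$ is smooth.

*Proof.* By Lemma 1, the contractions $B_n=B_{W_{G_n}}$ converge to $B_W$ on $L_\infty$, and hence strongly on $L_2$. The rest of the argument is standard (cf. [16, Section VIII.7]). For every polynomial $p$ we have $p(B_n)\phi\to p(B_W)\phi$. The spectral measures of $\phi$ under $B_n$ thus converge weakly to its spectral measure $\nu$ under $B_W$.

The function $g$ in (3) is bounded and continuous $\nu$-almost everywhere. Here we use that, when $|\kappa|\ge1$, $B_W$ is injective and so $\nu(\{0\})=0$. It follows that $\|(g-p)(B_n)\phi\|_2\to\|g-p\|_{L_2(\nu)}$, and

$$\limsup_n\|g(B_n)\phi-g(B_W)\phi\|_2\le2\|g-p\|_{L_2(\nu)} .$$

The right side can be made arbitrarily small. Replacing $\phi$ by $\phi_{x_n}$ costs at most $\|h\|_\infty\|\phi_{x_n}-\phi\|_2$. The counterexample for $|\kappa|<1$ is in Section V-D. $\square$

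The theorem of [1] is the case $\kappa=0$, $\rho=1$ and $W,W_{G_n}\le1$, with $h$ Lipschitz.

To quantify convergence, let $0<\epsilon\le\frac12$ and define the worst-case error

$$\mathcal E(h,\epsilon)=\sup\big\{\|h(S_U)\phi-h(S_W)\phi\|_2:\ \|U-W\|_\square\le\epsilon,\ \phi\text{ real},\ \|\phi\|_\infty\le1\big\}.$$

Here $W$ plays the role of the limit and $U$ that of the graph. We take the supremum in three regimes.

- $\mathcal E_{\rm den}$ (dense graphs): $W\le1$ and $U\le1$.
- $\mathcal E_{\rm sp}$ (sparse graphs, bounded limit): $W\le1$ and $U$ is admissible.
- $\mathcal E_{\rm unb}$ (unbounded limit): $W$ and $U$ are admissible.

In each regime, $\|W_G-W\|_\square\le\epsilon$ implies that the graph and graphon outputs satisfy

$$\|\phi_y-\gamma\|_2\le\|h\|_\infty\|\phi_x-\phi\|_2+\|\phi\|_\infty\,\mathcal E(h,\epsilon).$$

**Theorem 2** (Sharp convergence rates)**.** Let $s>0$. For $\kappa\neq0$,

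$$\sup_{h\in\mathcal F_s}\mathcal E_{\rm den}(h,\epsilon)\asymp\epsilon^{\min\{s/3,\,1/2\}}.\tag{4}$$

For every $\kappa$,

$$\sup_{h\in\mathcal F_s}\mathcal E_{\rm sp}(h,\epsilon)\asymp\begin{cases}\epsilon^{s/4},&s<2,\\ \epsilon^{1/2}\log(1/\epsilon),&s=2,\\ \epsilon^{1/2},&s>2,\end{cases}\tag{5}$$

$$\sup_{h\in\mathcal F_s}\mathcal E_{\rm unb}(h,\epsilon)\asymp\big(\log(1/\epsilon)\big)^{-s}.\tag{6}$$

The rates for $s=1$ are also the sharp rates for $1$-Lipschitz filters supported in $[-\Lambda,\Lambda]$. All lower bounds remain valid when $U$ and $\phi$ are induced by an unweighted graph and a signal on it.

On dense graphs we can go further and identify the rate of a single filter. Put

$$\Omega(h,\epsilon)=\epsilon^{1/2}\sup_{\epsilon^{1/3}\le t\le1}\frac{\omega(h,t)}{t^{3/2}} .$$

**Theorem 3** (Rate of an individual filter)**.** Let $\kappa\ne0$, and let $h$ be continuous and supported in $[-\Lambda,\Lambda]$. Then

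$$\mathcal E_{\rm den}(h,\epsilon)\le C\,\Omega(h,\epsilon).$$

If $h$ is supported in a compact subset $J$ of the open interval with endpoints $0$ and $\kappa$, then also

$$\mathcal E_{\rm den}(h,\epsilon)\ge c_J\,\Omega(h,\epsilon),$$

even over unweighted graphs. Such a filter has $\mathcal E_{\rm den}(h,\epsilon)=O(\epsilon^{1/2})$ if and only if it has a $1/2$-Hölder derivative.

The upper bounds in Theorems 2 and 3 are proved in the Appendix, and the lower bounds in Section V. The last assertion of Theorem 3 follows from the two bounds, because $\omega(h,t)=O(t^{3/2})$ characterizes that Hölder class. For the Laplacian, the interval in Theorem 3 is the interior of the full range of dense graph frequencies.

Compact support is only a normalization when $W\le1$. To see this, let $\zeta$ be a smooth cutoff supported in $[-\Lambda,\Lambda]$ and equal to $1$ on $[-1-|\kappa|,1+|\kappa|]$, which contains the spectrum of $S_W$. For bounded $h$, the filter $h(1-\zeta)$ vanishes on that spectrum. By (5), its output on $U$ has norm at most

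$$\|h\|_\infty\|\zeta(S_W)\phi-\zeta(S_U)\phi\|_2\le C\|h\|_\infty\epsilon^{1/2}.$$

The upper bounds in (4) and (5) therefore hold for every bounded $h$ with $\|h\zeta\|_{(s)}<\infty$, with a constant depending on $h$.

## V. Worst-case examples

### A. Embedding a matrix in a graphon

We use a weighted version of the $2$-lift of a signed graph [17], together with a reservoir of nodes that adjusts the degrees. Split $[0,1]$ into intervals $Y_k^+$ and $Y_k^-$ of length $\mu_k$, for $0\le k\le m$, and a remainder $Z$ of length $z$. Given a real symmetric matrix $K$ and numbers $p_k\in[0,1]$, define a graphon by

$$W=\max\{\alpha\beta K_{kl},0\}\ \text{ on }Y_k^\alpha\times Y_l^\beta,\qquad W=p_k\ \text{ on }Y_k^\pm\times Z,\qquad W=0\ \text{ on }Z\times Z,$$

where $\alpha,\beta\in\{\pm1\}$. Its degree on $Y_k^\pm$ is $d_k=w_k+zp_k$, with $w_k=\sum_l|K_{kl}|\mu_l$. The orthonormal functions

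$$e_k=(1_{Y_k^+}-1_{Y_k^-})/\sqrt{2\mu_k}$$

span an invariant subspace of $S_W$. On this subspace $S_W$ has the matrix

$$H_{kl}=K_{kl}\sqrt{\mu_k\mu_l}+\kappa d_k\delta_{kl}.\tag{7}$$

We always use the signal $\phi=\sqrt{2\mu_0}\,e_0$, which satisfies $|\phi|\le1$.

Let $0<\eta\le\frac12$, and suppose that

$$2\sum_k\mu_k\le\eta/2,\qquad \max_kw_k\le\eta/2.\tag{8}$$

Then any degrees $d_k\in[\eta/2,1-\eta/2]$ can be obtained by choosing the $p_k$, and $d_W\le1$ everywhere. If $U$ is built on the same intervals from $K'$ and $d'_k$, then $z|p_k-p_k'|\le|d_k-d_k'|+|w_k-w_k'|$. This gives

$$\|W-U\|_\square\le\|W-U\|_1\le6\sum_{k,l}|K_{kl}-K'_{kl}|\mu_k\mu_l+4\sum_k\mu_k|d_k-d'_k|.\tag{9}$$

The next lemma turns these examples into graphs.

**Lemma 2.** Let $U$ be a bounded graphon, let $\phi$ be real with $|\phi|\le1$, and let $\rho=1/\max\{1,\|U\|_\infty\}$. There are unweighted graphs $G_n$ of scale $\rho$ and signals with $\|x_n\|_\infty\le1$ such that

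$$\|W_{G_n}-U\|_\square\to0,\qquad\|\phi_{x_n}-\phi\|_2\to0,\qquad\|d_{W_{G_n}}\|_\infty\le\|d_U\|_\infty+o(1).$$

For bounded continuous $h$, their outputs converge to $h(S_U)\phi$.

*Proof.* Let $\bar U_{ij}$ and $[x_n]_i$ be the averages of $U$ and $\phi$ over the regular partition. These step functions converge to $U$ and $\phi$ in $L_2$. Join distinct nodes $i,j$ independently with probability $\rho\bar U_{ij}$. Apply Hoeffding's inequality and a union bound over the $4^n$ pairs of node sets and the $n$ degrees. With positive probability, $W_{G_n}$ differs from $\bar U$ by $O(n^{-1/2}/\rho)$ in cut norm, and their degrees differ by $O((\log n/n)^{1/2}/\rho)$ uniformly. The last claim is the first part of Theorem 1, with $\Gamma$ large enough. $\square$

So it suffices to give examples with $U$ bounded, $d_U\le1$ and $\|U-W\|_\square<\epsilon$. If $U\le1$, the resulting graphs have $\rho=1$.

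### B. Resonance on a three-node path

Consider

$$P(a,b)=\begin{pmatrix}0&a&0\\a&0&b\\0&b&0\end{pmatrix},\qquad t=\sqrt{a^2+b^2}.$$

Its eigenvalues are $0$ and $\pm t$. The quadratic that interpolates $h$ at $\lambda$ and $\lambda\pm t$ has leading coefficient $\Delta_t^2h(\lambda)/(2t^2)$. Hence the corner entry of $h(\lambda I+P(a,b))$ is $ab\,\Delta_t^2h(\lambda)/(2t^2)$, while that of $h(\lambda I+P(a,0))$ is zero.

Suppose that $S_W$ and $S_U$ act as $\lambda I+P(a,0)$ and $\lambda I+P(a,b)$ in a common orthonormal system that starts with $e_0$. Then

$$\|h(S_U)\phi-h(S_W)\phi\|_2\ge\sqrt{2\mu_0}\,\frac{ab}{2t^2}\,|\Delta_t^2h(\lambda)|.\tag{10}$$

The exponents $1/3$ and $1/4$ reflect the cost, in cut norm, of creating the link $b$.

**Proposition 1.** Let $0<\eta\le\frac12$ and $\lambda=\kappa d$, with $d\in[\eta,1-\eta]$. There are $c>0$ and $t_0\in(0,\frac12)$, depending only on $\eta$ and $\kappa$, such that every bounded continuous $h$ satisfies

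$$\mathcal E_{\rm den}(h,\epsilon)\ge c\min\{1,\epsilon^{1/2}t^{-3/2}\}\,|\Delta_t^2h(\lambda)|\qquad(\kappa\ne0,\ 0<t\le t_0),\tag{11}$$

$$\mathcal E_{\rm sp}(h,\epsilon)\ge c\,|\Delta_t^2h(\lambda)|\qquad(0<t\le t_0\epsilon^{1/4}).\tag{12}$$

*Proof.* Take $m=2$ and $\mu_0=\eta/8$. In both constructions (8) holds once $t_0$ is small. Unspecified entries of $K$ and $K'$, apart from those fixed by symmetry, are zero.

For (11), let $\mu_1=\mu_2=a^2/(2\mu_0)$ and $K_{01}=K_{02}=1$, with $K'=K$. Give $W$ the degrees $(d,d,d)$ and $U$ the degrees $(d,\,d+b/\kappa,\,d-b/\kappa)$. These are attainable for small $t_0$, and both graphons are bounded by $1$. By (7), in the basis

$$e_0,\qquad(e_1+e_2)/\sqrt2,\qquad(e_1-e_2)/\sqrt2,$$

the two shifts are $\lambda I+P(a,0)$ and $\lambda I+P(a,b)$. By (9),

$$\|W-U\|_\square\le\frac{4a^2b}{\mu_0|\kappa|}.$$

Choose $a=c_1\min\{t,(\epsilon/t)^{1/2}\}$ and $b=(t^2-a^2)^{1/2}$, with $c_1\le\frac12$ small. Then the distance is less than $\epsilon$ and $b\ge t/2$, so (10) gives (11).

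For (12), put $\theta=\eta/4$, $\mu_1=a^2/\mu_0$ and $\mu_2=\mu_1b^2/\theta^2$. Let

$$K_{01}=K'_{01}=1,\qquad K'_{12}=\theta/\mu_1,$$

and set every $d_k$ and $d_k'$ equal to $d$. Condition (8) holds because $w'_0=\mu_1$, $w'_1=\mu_0+b^2/\theta$ and $w'_2=\theta$. We have $W\le1$ and $d_U\le1$. In the basis $e_0,e_1,e_2$ the shifts again have the required form, and now

$$\|W-U\|_\square\le12\theta\mu_2=\frac{12a^2b^2}{\theta\mu_0}.$$

With $a=b=t/\sqrt2$, this is less than $\epsilon$ for small $t_0$. Apply (10). $\square$

*Lower bounds in (4) and (5).* Take $\eta=\frac12$ and $\lambda_0=\kappa/2$. Let $h(\lambda_0+\xi)=c\,\chi(\xi)\psi(\xi)$, where

$$\psi(\xi)=|\xi|^s\quad(s<2),\qquad\psi(\xi)=\xi^2\log|\xi|\quad(s=2),\qquad\psi(\xi)=\xi^2\quad(s>2).$$

For small $c$, this filter is in $\mathcal F_s$, and it is $1$-Lipschitz when $s=1$. Moreover $\Delta_t^2h(\lambda_0)=2c\,\psi(t)$ for $t\le\frac12$. For (4), use (11) with $t=t_0\epsilon^{1/3}$ if $s\le3/2$, and with $t=t_0$ otherwise. For (5), use (12) with $t=t_0\epsilon^{1/4}$. $\square$

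*Lower bound in Theorem 3.* Choose $\eta$ with $J\subset\kappa[2\eta,1-2\eta]$, and decrease $t_0$ so that $t_0\le\eta|\kappa|$. Then (11) applies to every nonzero second difference of $h$ with step at most $t_0$. Let $\epsilon^{1/3}\le t\le1$. Every step $t'\le t_0t$ satisfies $\min\{1,\epsilon^{1/2}t'^{-3/2}\}\ge\epsilon^{1/2}t^{-3/2}$. By (11) and (2),

$$\mathcal E_{\rm den}(h,\epsilon)\ge c\,\epsilon^{1/2}t^{-3/2}\omega(h,t_0t)\ge c_J\,\epsilon^{1/2}t^{-3/2}\omega(h,t).$$

Take the supremum over $t$. $\square$

**Remark 1** (A fixed limit)**.** The exponents $1/3$ and $1/4$ cannot be improved by fixing the graphon, the signal and the filter. The construction of Section V-A allows countably many intervals. For each $l\ge l_0$, with $l_0$ large, include one copy of the relevant example, with $\eta=\frac12$, $\mu_0=l^{-2}$ and $a=b=2^{-l}$. This gives a single graphon $W\le1$, and the sum of the signals is bounded by $1$. Perturb only the $l$th copy. The cut distance is $O(l^28^{-l})$ in the dense example and $O(l^216^{-l})$ in the sparse one. By (10), the Lipschitz filter above has error at least $c\,2^{-l}/l$.

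### C. Long paths and unbounded graphons

We now prove the lower bound in (6). Take $\eta=\frac12$, $\mu_k=4^{-k}/16$ and $b=1/10$, and set all degrees $d_k,d_k'$ equal to $\frac12$. Define $U$ by

$$K'_{k,k+1}=b/\sqrt{\mu_k\mu_{k+1}},\qquad0\le k<m,$$

and define $W$ by omitting the last link. Condition (8) holds because $w'_k\le(2+\frac12)b=\frac14$. By (9), $\|W-U\|_\square<4^{-m}$.

With $\lambda_0=\kappa/2$, the shifts act on $e_0$ as $\lambda_0I$ plus $b$ times the adjacency matrix of a path. This path has $N=m$ nodes for $W$ and $N=m+1$ nodes for $U$. The spectral measure of $e_0$ has mass $\frac2{N+1}\sin^2\theta_j$ at $\lambda_0+2b\cos\theta_j$, where $\theta_j=j\pi/(N+1)$ and $1\le j\le N$. Set

$$h(\lambda_0+2b\cos\theta)=c\,m^{-s}\chi(2\cos\theta)\sin((m+1)\theta),\qquad0<\theta<\pi,$$

and $h=0$ elsewhere. Its $k$th derivative is $O(c\,m^{k-s})$. Using $k=0$ and an integer $k>s$ gives

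$$\|h_j\|_\infty\le Cc\,m^{-s}\min\{1,(m2^{-j})^k\}.$$

So $h\in\mathcal F_s$ for small $c$, and $h$ is $1$-Lipschitz when $s=1$.

The filter vanishes at all eigenvalues of the shorter path, so $h(S_W)\phi=0$. On the longer path, $|\sin((m+1)\theta_j)|=\sin\theta_j$. For $m\ge m_0$, a fixed positive fraction of the $\theta_j$ satisfy $|\cos\theta_j|\le\frac14$. Hence $\|h(S_U)\phi\|_2\ge c'm^{-s}$. Taking $m=\max\{m_0,\lceil\log_4(1/\epsilon)\rceil\}$ proves the bound. $\square$

### D. Hubs when $|\kappa|<1$

It remains to prove the last statement of Theorem 1. Take $m=1$, $\mu_0=1/16$, $\mu_1=\mu$, $p_0=1$ and $p_1=0$. Define $U_\mu$ by

$$K_{00}=0,\qquad K_{01}=\mu^{-1/2},\qquad K_{11}=-\frac{\kappa\mu_0\mu^{-3/2}}{1-|\kappa|}.$$

Keep $Y_0^\pm$ fixed. As $\mu\to0$, we have $\|U_\mu-W\|_1=O(\mu^{1/2})$, where $W\le1$ is the graphon built from $Y_0^\pm$ alone with $p_0=1$. Formula (7) gives

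$$H_{11}=0,\qquad H_{01}=\tfrac14,\qquad H_{00}\to\tfrac78\kappa,$$

while $S_We_0=\frac78\kappa e_0$. Let $h$ be smooth and compactly supported, with $h(\lambda)=\lambda$ on $[-2,2]$. Then

$$\|h(S_{U_\mu})\phi\|_2^2\to\|h(S_W)\phi\|_2^2+\mu_0/8 .$$

Lemma 2 and a diagonal choice give unweighted graph signals that converge to $(W,\phi)$ and whose output energies have this larger limit. Energy does not depend on labels, so the outputs do not converge to $h(S_W)\phi$ under any labeling. $\square$

## VI. Conclusions

Convergence of graph filters to graphon filters extends to every shift $A+\kappa D$ and to sparse graphs, with a degree condition needed exactly when $|\kappa|<1$. For bounded signals and compactly supported filters, we determined the worst-case cut-norm rate at every smoothness in three regimes. Reaching the rate $\epsilon^{1/2}$ takes smoothness $3/2$ on dense graphs with a degree term, and smoothness above $2$ on sparse graphs with a bounded limit. With unbounded limits, no finite smoothness guarantees a polynomial rate. We claim no new rate for the dense adjacency shift. Normalized Laplacians, and the exact rate of individual filters near the frequencies $0$ and $\kappa$, are not covered here.

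## Appendix: Proofs of the upper bounds

Write $f[\lambda,\xi]=(f(\lambda)-f(\xi))/(\lambda-\xi)$. The first lemma is a signal-dependent form of the operator Bernstein inequality of [5].

**Lemma 3.** Let $B,B'$ be bounded self-adjoint operators, and let $f$ be a Schwartz function with spectrum in $[-N,N]$. For every $\phi$,

$$\|f(B')\phi-f(B)\phi\|_2\le2N\|f\|_\infty\sup_{|r|\le N}\|(B'-B)e^{irB}\phi\|_2 .$$

*Proof.* Write $f(\lambda)=\int_{-N}^N\hat f(t)e^{it\lambda}\,dt$ and insert

$$e^{itB'}-e^{itB}=i\int_0^te^{i(t-r)B'}(B'-B)e^{irB}\,dr.$$

Exchanging the integrals gives

$$f(B')-f(B)=\int_{-N}^Na_r(B')(B'-B)e^{irB}\,dr,$$

where

$$a_r(\xi)=i\int_r^N\hat f(t)e^{i(t-r)\xi}dt\quad(r>0),\qquad a_r(\xi)=-i\int_{-N}^r\hat f(t)e^{i(t-r)\xi}dt\quad(r<0).$$

For scalars this identity reads $f[\lambda,\xi]=\int_{-N}^N a_r(\xi)e^{ir\lambda}dr$. Bernstein's inequality gives $|f[\lambda,\xi]|\le\|f\|_\infty\min\{N,2/|\lambda-\xi|\}$. By Plancherel's theorem,

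$$\int_{-N}^N|a_r(\xi)|^2dr=\frac1{2\pi}\int|f[\lambda,\xi]|^2d\lambda\le\frac{4N}\pi\|f\|_\infty^2 .$$

By the spectral theorem, the same bound holds for $\int\|a_r(B')^*\psi\|_2^2\,dr$ whenever $\|\psi\|_2=1$. Pair the operator identity with $\phi$ and $\psi$, and apply Cauchy–Schwarz in $r$. The resulting constant is $(8/\pi)^{1/2}N\le2N$. $\square$

*Upper bounds in (5) and (6).* For $h\in\mathcal F_s$, the function $g$ in (3) is compactly supported and satisfies $\|g\|_{(s)}\le C$. Apply Lemma 3 to each $g_j$, with $B=B_W$ and $B'=B_U$, and use parts 2 and 3 of Lemma 1. Combine the result with the trivial bound $2\|g_j\|_\infty$. If $W\le1$, we obtain

$$\|h(S_U)\phi-h(S_W)\phi\|_2\le C\sum_{j\ge0}2^{-js}\min\{1,4^j\epsilon^{1/2}\}.$$

Splitting the sum at $2^j=\epsilon^{-1/4}$ gives the three cases of (5).

For a general admissible $W$, the factor $4^j$ is replaced by $2^je^{2^j}\le e^{2^{j+1}}$. Terms with $2^j\le\frac18\log(1/\epsilon)$ contribute $O(\epsilon^{1/4})$ in total. The remaining terms contribute $O((\log(1/\epsilon))^{-s})$. This proves (6). $\square$

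For dense graphs, that argument yields only the exponent $s/4$. To improve it, we estimate the squared error directly, so that the degree perturbation enters through its $L_1$ norm. The computation is in the spirit of double operator integrals [18].

**Lemma 4.** Let $W\le1$, and let $a,a'$ be bounded real functions. Put $H=a+T_W$ and $H'=a'+T_W$. Let $I=[-R,R]$ contain the ranges of $a,a'$ and the spectra of $H,H'$. If $f$ is real and smooth, and $\phi$ is real with $|\phi|\le1$, then

$$\|f(H)\phi-f(H')\phi\|_2^2\le\|a-a'\|_1\big((2R+6)L_0^2+2L_1^2\big),$$

where $L_0=\sup_I|f'|$ and $L_1$ is the $1/2$-Hölder constant of $f'$ on $I$.

*Proof.* By approximation in $C^2(I)$, we may assume that $f$ is a polynomial. For a polynomial $F(\lambda,\xi)=\sum F_{jk}\lambda^j\xi^k$, define

$$F^\sharp(u)=\sum_{j,k}F_{jk}\,(H^j\phi)(u)\,(H'^k\phi)(u).$$

Take $F(\lambda,\xi)=(\lambda-\xi)f[\lambda,\xi]^2$, so that $(\lambda-\xi)F=(f(\lambda)-f(\xi))^2$. Expanding the square and using self-adjointness,

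$$\begin{aligned}
\|f(H)\phi-f(H')\phi\|_2^2&=\sum_{j,k}F_{jk}\big(\langle H^{j+1}\phi,H'^k\phi\rangle-\langle H^j\phi,H'^{k+1}\phi\rangle\big)\\
&=\int(a-a')(u)\,F^\sharp(u)\,du .
\end{aligned}\tag{13}$$

It remains to bound $F^\sharp$ pointwise.

Let $E$ be the spectral resolution of $H$. The measure $m_u=\langle E(\cdot)\phi,W(u,\cdot)\rangle$ has total variation at most $\|\phi\|_2\|W(u,\cdot)\|_2\le1$. The identity $H^j-a^j=\sum_{i<j}a^iT_WH^{j-1-i}$ shows that, for almost every $u$ and every polynomial $p$,

$$(p(H)\phi)(u)=\phi(u)\,p(a(u))+\int p[a(u),\lambda]\,m_u(d\lambda).$$

A divided difference is an average of $p'$. The last integral therefore equals $\int_Ip'\,d\tilde m_u$, where $\tilde m_u$ has total variation at most $1$ and does not depend on $p$. The same holds for $H'$. Applying these two representations in the two variables of $F$ gives

$$|F^\sharp(u)|\le\sup_{I^2}|F|+\sup_{I^2}|\partial_\lambda F|+\sup_{I^2}|\partial_\xi F|+\sup_{I^2}|\partial_\lambda\partial_\xi F|.$$

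With $q=f[\lambda,\xi]$, differentiation gives

$$\partial_\lambda F=2qf'(\lambda)-q^2,\qquad\partial_\xi F=q^2-2qf'(\xi),\qquad\partial_\lambda\partial_\xi F=\frac{2(f'(\lambda)-q)(q-f'(\xi))}{\lambda-\xi}.$$

Since $q$ is an average of $f'$ between $\lambda$ and $\xi$, we have $|q|\le L_0$. For the same reason, both $|f'(\lambda)-q|$ and $|q-f'(\xi)|$ are at most $L_1|\lambda-\xi|^{1/2}$. The four suprema are thus at most $2RL_0^2$, $3L_0^2$, $3L_0^2$ and $2L_1^2$. Substitute these bounds in (13). $\square$

*Upper bounds in Theorem 3 and (4).* Let $W,U\le1$ with $\|W-U\|_\square\le\epsilon$, and put $M=\epsilon^{-1/2}\Omega(h,\epsilon)$. Choose $m\ge0$ with $2^{-m-1}<\epsilon^{1/3}\le2^{-m}$, and let $f=h_0+\dots+h_m$.

Since $h$ is supported in $[-\Lambda,\Lambda]$, we have $2\|h\|_\infty\le\omega(h,3\Lambda)\le C\omega(h,1)$. Together with (2), this gives

$$\|h-f\|_\infty\le C\epsilon^{1/2}M,\qquad\|h_j\|_\infty\le C2^{-3j/2}M\quad(0\le j\le m).\tag{14}$$

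By Bernstein's inequality, $\|f'\|_\infty\le CM$ and

$$|f'(\lambda)-f'(\xi)|\le CM\sum_{j\ge0}\min\{2^{-j/2},\,2^{j/2}|\lambda-\xi|\}\le CM|\lambda-\xi|^{1/2}.$$

We pass from $S_W$ to $S_U$ through $H'=\kappa d_U+T_W$. Since $\|d_W-d_U\|_1\le2\epsilon$, Lemma 4 with $R=1+|\kappa|$ gives

$$\|f(S_W)\phi-f(H')\phi\|_2\le C\epsilon^{1/2}M.$$

The operator $S_U-H'=T_U-T_W$ has norm at most $16\epsilon$ from $L_\infty$ to $L_1$, by (1), and at most $1$ from $L_1$ to $L_\infty$. By the Riesz–Thorin theorem, its norm on $L_2$ is at most $4\epsilon^{1/2}$. Lemma 3 and (14) now give

$$\|f(H')\phi-f(S_U)\phi\|_2\le8\epsilon^{1/2}\sum_{j\le m}2^j\|h_j\|_\infty\le C\epsilon^{1/2}M.$$

Adding these two bounds and $2\|h-f\|_\infty$ proves that $\mathcal E_{\rm den}(h,\epsilon)\le C\Omega(h,\epsilon)$.

Finally, if $h\in\mathcal F_s$, then $\omega(h,t)\le Ct^{\min\{s,3/2\}}$ for $t\le1$. Hence $\Omega(h,\epsilon)\le C\epsilon^{\min\{s/3,1/2\}}$, which is the upper bound in (4). $\square$
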